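# Trading Skip Edges for Approximation in Lifted Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The lifted disjoint paths model for multiple object tracking has two kinds of long edges. Lifted edges score pairs of detections up to $\Delta$ frames apart, and skip edges let a track bypass detections. We ask how much skipping compensates for the difficulty created by lifted edges. We allow an algorithm to omit up to $\sigma-1$ consecutive nodes of a track at no cost, and compare its result with the optimum of the original graph.

Suppose that all costs are rewards and that tracks start and end for free. For fixed $\sigma$ and $\Delta$, we obtain ratio $12\Delta^{1/\sigma}$ in polynomial time and prove NP-hardness within $\Omega((\Delta/\ln\Delta)^{1/\sigma}/\sigma)$. If the exponent of the running time may not depend on $\Delta$, we obtain ratio $O(\Delta^{1+1/\sigma})$. For fixed $\sigma$, this power of $\Delta$ is optimal under Gap-ETH. With time $n^{O(\Delta)}$, skips of length $\Theta(\ln\Delta/\ln\ln\Delta)$ suffice for a constant ratio, and they are necessary unless P = NP. For costs of both signs, we prove a guarantee in which rewards are slightly discounted.

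## 1. Introduction

In tracking by detection, trajectories are often modelled as node-disjoint paths in an acyclic graph of detections (Zhang et al., 2008). Hornakova et al. (2020) add *lifted edges*, whose cost is paid whenever both endpoints lie on the same path. The resulting lifted disjoint paths problem is NP-hard, even if every lifted edge is a reward.

Their experiments lengthen lifted edges and skip edges together, and identities are preserved better as the edges grow. For optimization, however, the two kinds of edges work in opposite directions. To collect a long lifted edge, a track must obtain many nodes in competition with other tracks. A skip edge lets it survive the loss of some of them. This suggests a question:

> If lifted edges span $\Delta$ frames, how well can the problem be approximated, and how much does a given amount of skipping help?

Let the algorithm bypass up to $\sigma-1$ consecutive nodes for free, while the benchmark remains the optimum without these additional edges. The case $\sigma=1$ is ordinary approximation. For fixed $\sigma$, on instances of size $n$ with rewards only and free track ends, the answer is as follows.

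| Running time | Ratio achieved | Lower bound |
|---|---|---|
| polynomial for each fixed $\Delta$ | $12\,\Delta^{1/\sigma}$ | $\Omega\big((\Delta/\ln\Delta)^{1/\sigma}/\sigma\big)$, unless P = NP |
| exponent of $n$ independent of $\Delta$ | $12(\Delta+1)\,\Delta^{1/\sigma}$ | $\Delta^{1+1/\sigma-\varepsilon}$, under Gap-ETH |

In the first row, permission to miss isolated detections already reduces the ratio from order $\Delta$ to order $\sqrt\Delta$.

The work has three parts. First, we give tractable relaxations over whole tracks, and show that the inequalities of Hornakova et al. (2020) cannot replace them (Section 4). Second, we round these relaxations by giving each contested node to the track that has waited longest (Section 5). Third, we prove the two lower bounds (Section 6).

## 2. Related Work

**Lifted disjoint paths.** Hornakova et al. (2020) solve the problem by branch and cut. Hornakova et al. (2021) give a Lagrangean solver that reports a duality gap for each instance. Neither work bounds the worst-case approximation ratio. The packing relaxation over tracks is standard in data association, and Wang et al. (2017) solve it for higher order costs with dynamic programming.

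**Packing and routing.** Sampling a fractional solution and repairing the conflicts is a classical method (Raghavan & Thompson, 1987; Bansal et al., 2012). It gives ratio $O(k^{1/B})$ for packing sets of size $k$ when every element has capacity $B$. Packing with capacity one is hard within $\Omega(k/\ln k)$ (Hazan et al., 2006), and within $\Omega(k)$ under randomized reductions (Lee et al., 2024). Guruswami & Sinop (2011) prove bounds of the same shape as our first lower bound for independent sets in bounded-degree hypergraphs.

For directed routing, known hardness factors include $n^{\Omega(1/B)}$ with congestion $B$ (Chuzhoy et al., 2007) and $n^{1/2-\varepsilon}$ in acyclic graphs without congestion (Chalermsook et al., 2014). Włodarczyk (2024) shows that constant-factor approximation in acyclic graphs is W[1]-hard in the number of requests.

**Contribution w.r.t. existing techniques.** Skipping differs from congestion, because every node still belongs to at most one track. Converting congestion into skips by a matching argument gives only the exponent $1/\lceil\sigma/2\rceil$. Our assignment rule attains $1/\sigma$.

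Hardness of set packing does not carry over directly either, since a path can switch from one intended route to another. We use a capacitated form of the disperser gadget of Hazan et al. (2006) in which switching almost never helps. Excluding non-canonical paths by randomness is a familiar idea in routing (Andrews et al., 2010), and Włodarczyk (2024) also combines random permutations with negative association. Our second lower bound joins this gadget to a construction of Dinur & Manurangsi (2018).

## 3. Problem Formulation

All proofs are given in the Appendix. We write $[k]=\{1,\dots,k\}$.

**Base and lifted graph.** An instance consists of a directed graph $G=(V,E)$, lifted edges $E'$, a frame number $\tau(v)\in\mathbb Z$ for each node, and rational costs on nodes, base edges and lifted edges. It has *range* $\Delta$ if
$$1\le\tau(v)-\tau(u)\le\Delta\qquad\text{for all } uv\in E\cup E'.$$
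Its encoding length is $n$. As in the experiments of Hornakova et al. (2020; 2021), edges from the source and to the sink cost nothing. We assume that every node has both such edges, and we omit the source and the sink.

**Optimization problem.** A *track* is a directed path in $G$, possibly a single node. A *tracking* is a set of node-disjoint tracks. Nodes, base edges and lifted edges are called *items*. A track *activates* its nodes, its base edges, and all lifted edges with both endpoints on it.

Let $\operatorname{rew}(P)$ be the total absolute value of the negative costs activated by $P$. Let $\operatorname{pen}(P)$ be the total of the positive ones. The *gain* of $P$ is $\operatorname{rew}(P)-\operatorname{pen}(P)$, and these quantities extend additively to trackings. The lifted disjoint paths problem asks for a tracking of maximum gain, denoted $\mathrm{OPT}$. A *reward instance* has no positive costs.

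**Shortcuts.** Let $\sigma\ge1$ be an integer. For each path of $G$ with between $2$ and $\sigma$ edges, add a *shortcut* of cost zero between its ends, in parallel to any existing edge. Tracks and trackings of the enlarged graph are called *$\sigma$-tracks* and *$\sigma$-trackings*. The largest gain of a $\sigma$-tracking is $\mathrm{OPT}_\sigma$.

Replacing each shortcut of a $\sigma$-track by a path that defines it gives a track of $G$, called an *expansion*. Among any $\sigma$ consecutive nodes of the expansion, at least one belongs to the $\sigma$-track.

Shortcuts are natural in tracking. If base edges obey a speed limit, then so do shortcuts, by the triangle inequality. Hornakova et al. (2021) likewise give skip edges cost zero and leave their scoring to lifted edges.

An algorithm has *ratio $\gamma$ with skip $\sigma$* if, on reward instances, it returns a $\sigma$-tracking of expected gain at least $\mathrm{OPT}/\gamma$. Note that the benchmark is $\mathrm{OPT}$ and not $\mathrm{OPT}_\sigma$.

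## 4. Relaxations

A *fractional packing* gives each track $P$ a value $\lambda_P\ge0$ such that
$$\sum_{P\ni v}\lambda_P\le1\qquad\text{for all } v\in V. \tag{1}$$
We use two ways of finding a good one.

**Proposition 1.**

(a) *For arbitrary costs, a fractional packing of maximum gain can be computed in time $n^{O(\Delta)}$.*

(b) *For reward instances, a fractional packing of gain at least $\mathrm{OPT}/(\Delta+1)$ can be computed in time $n^{O(1)}$.*

Part (a) remembers the last $\Delta$ frames of a track, as in the dynamic program of Wang et al. (2017). Part (b) scores only the edges leaving the first node of a track, as in the outflow subproblems of Hornakova et al. (2021).

**Path and cut inequalities.** One might hope to round the relaxation of Hornakova et al. (2020) instead. Its gap is unbounded even for fixed range and skip.

**Proposition 2.** *For all $\sigma,N\ge1$ there is a reward instance of range $\sigma+3$ with $\mathrm{OPT}_\sigma\le\sigma$ on which the relaxation of Hornakova et al. (2020) admits gain $N/2$. This includes their lifted, symmetric and lifted flow inequalities.*

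## 5. Rounding

Algorithm 1 samples tracks and then distributes their nodes.

> **Algorithm 1.** Rounding a fractional packing $\lambda$ at rate $p$
>
> 1. Sample each track $P$ independently with probability $p\lambda_P$. Give each sampled track the stamp $0$.
> 2. Visit the nodes in topological order. If the $j$-th node lies on some sampled tracks, assign it to one of them with smallest stamp, and set that track's stamp to $j$.
> 3. For each sampled $P$, consider every two successive nodes assigned to $P$. If they are adjacent on $P$, join them by the edge of $P$. Otherwise join them by a shortcut, provided that fewer than $\sigma$ nodes of $P$ lie between them.

The output is a $\sigma$-tracking. A sampled track breaks only where it loses $\sigma$ consecutive nodes. The stamps ensure that these losses are to $\sigma$ different competitors, which has probability at most $p^\sigma$. For long skips, a second rule based on matching does better.

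**Lemma 1.** *Let $h=\lceil\sigma/2\rceil$. Call $\sigma$ consecutive nodes $v_1,\dots,v_\sigma$ of a sampled track $P$ a gap if none of them is assigned to $P$.*

(i) *With Step 2 as stated, every gap has distinct sampled tracks $Q_1,\dots,Q_\sigma\ne P$ with $v_j\in Q_j$ for all $j$.*

(ii) *There is a polynomial-time replacement for Step 2 under which every gap contains a node that lies on at least $h$ sampled tracks other than $P$.*

*Under both rules, a node that lies on exactly one sampled track is assigned to it.*

Define
$$\rho=\begin{cases}1&\text{if }\lceil\sigma/2\rceil!\ge\Delta,\\ \Delta^{1/\sigma}&\text{otherwise.}\end{cases}$$
We use rule (ii) in the first case and rule (i) in the second. The rounding then scales all items by almost the same factor.

**Proposition 3.** *Let $0<\varepsilon<1$ and $p=\varepsilon/(3\rho)$. For an item $i$, let $z_i$ be the sum of $\lambda_P$ over the tracks that activate $i$. Then*
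$$(1-\varepsilon)\,p\,z_i\ \le\ \Pr[\text{the output activates } i]\ \le\ p\,z_i .$$

**Theorem 1.** *Let $\sigma\ge1$, and consider instances of range $\Delta$.*

(a) *For arbitrary costs and fixed rational $0<\varepsilon<1$, a randomized algorithm with running time $n^{O(\Delta)}$ returns a $\sigma$-tracking of expected gain at least*
$$\frac{\varepsilon}{3\rho}\,\max_{\mathcal T}\Big((1-\varepsilon)\operatorname{rew}(\mathcal T)-\operatorname{pen}(\mathcal T)\Big),$$
*where $\mathcal T$ ranges over the trackings of $G$. On reward instances, $\varepsilon=1/2$ gives ratio $12\rho$ with skip $\sigma$.*

(b) *On reward instances, ratio $12(\Delta+1)\rho$ with skip $\sigma$ is achievable in randomized time $n^{O(1)}$.*

*For fixed $\sigma$, both algorithms can be made deterministic.*

If the base graph already contains all useful skip edges, no shortcuts are needed.

**Corollary 1.** *Suppose that $uv\in E$ whenever $v\neq u$ is reachable from $u$ and $\tau(v)-\tau(u)\le\Delta$. On reward instances, a tracking of $G$ with expected gain at least $\mathrm{OPT}/12$ can then be found in time $n^{O(\Delta)}$.*

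## 6. Complexity

Both lower bounds hold when all base edges join consecutive frames, all lifted edges cost $-1$, and all other costs are zero.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix integers $\sigma\ge1$, $\gamma\ge2$ and $\Delta\ge(C\sigma\gamma)^\sigma\ln\gamma$. Given a reward instance of range $\Delta$ and a positive integer $M$, it is NP-hard to distinguish $\mathrm{OPT}\ge M$ from $\mathrm{OPT}_\sigma\le M/\gamma$.*

Solving for $\gamma$ gives the factor $\Omega((\Delta/\ln\Delta)^{1/\sigma}/\sigma)$. Together with Theorem 1, this also locates the skip length at which the ratio becomes constant.

**Corollary 2.** *Fix $\varepsilon>0$ and an integer $\gamma\ge2$, and let $\Delta$ be fixed and sufficiently large. On reward instances, ratio $12$ is achievable in polynomial time with any fixed skip $\sigma\ge(2+\varepsilon)\ln\Delta/\ln\ln\Delta$. Achieving a ratio below $\gamma$ is NP-hard with any skip $\sigma\le(1-\varepsilon)\ln\Delta/\ln\ln\Delta$.*

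Theorem 1(b) loses a factor of order $\Delta$ in finding good tracks, and a factor $\Delta^{1/\sigma}$ in making them disjoint. The next theorem shows that these losses must multiply.

It assumes Gap-ETH, in the form used by Dinur & Manurangsi (2018). This hypothesis states that, for some $\delta_0,\varepsilon_0>0$, no algorithm with running time $O(2^{\delta_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates more than $\varepsilon_0m$ clauses.

**Theorem 3.** *Assume Gap-ETH, and fix $\sigma\ge1$ and $\varepsilon>0$. For no function $g$ does a deterministic algorithm with running time $g(\Delta)\,n^{O(1)}$ achieve ratio $O(\Delta^{1+1/\sigma-\varepsilon})$ with skip $\sigma$ on reward instances.*

## 7. Conclusion

For reward instances and fixed skip $\sigma$, we have determined the power of $\Delta$ in the best approximation ratio. It is $1/\sigma$ when the range is fixed, unless P = NP. It is $1+1/\sigma$ when the range is part of the input, under Gap-ETH.

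These are worst-case results. We have not tested the algorithms on video, and the running time $n^{O(\Delta)}$ is prohibitive for ranges of several seconds. Algorithm 1 itself is cheap and accepts any fractional packing, such as one from column generation stopped early. A factor $O(\sigma(\ln\Delta)^{1/\sigma})$ between Theorems 1 and 2 remains open, as does the constant in Corollary 2.

## A. Appendix

### A.1. Proofs for Section 4

**Proof of Proposition 1(a).** A *state* is a track whose first and last nodes are fewer than $\Delta$ frames apart. There are $n^{O(\Delta)}$ states. We build an acyclic network on them.

- For a state $Q$ ending in $u$ and a base edge $uv$, append $v$ to $Q$ and discard the nodes in frames at most $\tau(v)-\Delta$. Draw an arc from $Q$ to the resulting state. Its weight is the total gain of $v$, of $uv$, and of the lifted edges from $Q$ to $v$.
- Join a source to each one-node state, with the gain of that node as weight.
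- Join every state to a sink, with weight zero.

Paths from source to sink correspond bijectively to tracks. Suppose that a track reaches $v$ from $u$ and activates a lifted edge $u'v$. Then $\tau(u)-\tau(u')<\Delta$, so $u'$ is still in the state. The correspondence therefore preserves gain.

Find a flow of maximum weight such that, for every $v$, at most one unit enters the states ending in $v$. This is a linear program of size $n^{O(\Delta)}$. A path decomposition of its solution is an optimal fractional packing. ∎

**Proof of Proposition 1(b).** For a track starting at $u$, let its *rooted gain* be the gain of $u$, of its first base edge, and of the activated lifted edges leaving $u$. In a reward instance this is at most its gain.

Introduce one commodity for each $u$, which starts at $u$ and may stop anywhere. Rooted gain is linear in these flows, because the reward of a lifted edge $uv$ is multiplied by the amount of commodity $u$ entering $v$. Hence a fractional packing of maximum rooted gain can be found by a polynomial-size linear program and path decomposition.

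Take an optimal tracking and a residue $\theta$ modulo $\Delta+1$. For each of its nodes $u$ with $\tau(u)\equiv\theta$, keep the part of the track through $u$ that lies in frames $\tau(u),\dots,\tau(u)+\Delta$. These parts are disjoint. Each item activated by the optimal tracking is counted in their rooted gain for exactly one $\theta$, namely the residue of its first node. So some $\theta$ gives rooted gain at least $\mathrm{OPT}/(\Delta+1)$. ∎

**Proof of Proposition 2.** Take a directed path $B$ on $\sigma$ nodes. For each $i\in[N]$, add

- edges from a node $v_i$ to two nodes $a_i,a_i'$, and from both of these to the first node of $B$;
- edges from the last node of $B$ to two nodes $b_i,b_i'$, and from both of these to a node $w_i$;
- a lifted edge $v_iw_i$ of cost $-1$.

All other costs are zero. Every $\sigma$-track has gain at most one, and it contains a node of $B$ if its gain is one. Thus $\mathrm{OPT}_\sigma\le\sigma$.

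Restore the source $s$ and the sink $t$. Define a flow $y$ by sending half a unit along each of
$$s\,v_i\,a_i\,t,\qquad s\,v_i\,a_i'\,t,\qquad s\,b_i\,w_i\,t,\qquad s\,b_i'\,w_i\,t .$$
Set each lifted variable $y'_{v_iw_i}$ to $1/2$. This point has gain $N/2$. We check the inequalities.

- *Path inequalities* bound $y'_{v_iw_i}$ from below by the flow from $v_i$ into the nodes of a $v_iw_i$-path, minus nonnegative terms. Such a path contains only one of $a_i,a_i'$, so the bound is at most $1/2$.
- *Path-induced cut inequalities*, including single node cuts, bound $y'_{v_iw_i}$ from above by the flow that leaves a path starting at $v_i$ for nodes that can reach $w_i$. The path misses $a_i$ or $a_i'$, so the bound is at least $1/2$. The symmetric inequalities follow in the same way from $b_i,b_i'$.
- The only lifted edge on any $v_iw_i$-path in $(V,E\cup E')$ is $v_iw_i$ itself. So the *lifted* versions reduce to the inequalities above, or compare $y'_{v_iw_i}$ with itself.
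- The *lifted flow inequalities* require $y'_{v_iw_i}$ to be at most the flow through either endpoint, which is one. ∎

### A.2. Proofs for Section 5

**Proof of Lemma 1.** (i) Let $Q_j$ be the track that receives $v_j$. While $v_1,\dots,v_\sigma$ are processed, the stamp of $P$ stays constant and is smaller than the position of $v_1$. After receiving $v_j$, the track $Q_j$ has a stamp at least as large as that position, and stamps never decrease. So $Q_j$ cannot be preferred to $P$ at any of $v_{j+1},\dots,v_\sigma$. The tracks $Q_j$ are therefore distinct.

(ii) Call a node *crowded* if it lies on more than $h$ sampled tracks. In each sampled track, divide every maximal run of uncrowded nodes into consecutive groups of $h$ nodes, ignoring a final remainder of fewer than $h$ nodes.

Each group has $h$ nodes, and each node lies in at most $h$ groups. By Hall's theorem the groups have distinct representatives, which a bipartite matching algorithm finds. Assign each representative to the track of its group. Also assign every node that lies on just one sampled track to that track.

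Any $2h-1\le\sigma$ consecutive uncrowded nodes of $P$ contain a whole group, and hence a node assigned to $P$. So every gap contains a crowded node. ∎

**Proof of Proposition 3.** An output track built from $P$ activates only items that $P$ activates. The upper bound follows by a union bound.

For the lower bound, let $u,v$ be the endpoints of item $i$, with $u=v$ if $i$ is a node. For a track $P$ activating $i$, let $A_P$ be the event that

- $P$ is sampled,
- no other sampled track contains $u$ or $v$, and
- $P$ has no gap between $u$ and $v$.

The events $A_P$ are disjoint, and each implies that the output activates $i$.

Condition on $P$ being sampled. By (1), another sampled track contains $u$ or $v$ with probability at most $2p$. There are fewer than $\Delta$ windows of $\sigma$ consecutive nodes between $u$ and $v$ on $P$.

Under rule (i), a window $v_1,\dots,v_\sigma$ is a gap with probability at most
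$$\sum_{\substack{Q_1,\dots,Q_\sigma\neq P\text{ distinct}\\ v_j\in Q_j}}\ \prod_{j=1}^\sigma p\lambda_{Q_j}\ \le\ \prod_{j=1}^\sigma\ \sum_{Q\ni v_j}p\lambda_Q\ \le\ p^\sigma .$$
So a gap occurs between $u$ and $v$ with probability at most $\Delta p^\sigma=(\varepsilon/3)^\sigma\le\varepsilon/3$.

Under rule (ii), a given node lies on at least $h$ other sampled tracks with probability at most $p^h/h!$. So a gap occurs between $u$ and $v$ with probability at most $\Delta p^h/h!\le p^h\le\varepsilon/3$.

Since $2p\le2\varepsilon/3$, both cases give $\Pr[A_P]\ge(1-\varepsilon)p\lambda_P$. Summing over $P$ completes the proof. ∎

**Proof of Theorem 1.** Shortcuts cost nothing, so by Proposition 3 the expected gain is at least
$$p\sum_P\lambda_P\big((1-\varepsilon)\operatorname{rew}(P)-\operatorname{pen}(P)\big). \tag{2}$$
For (a), multiply the negative costs by $1-\varepsilon$ and apply Proposition 1(a). Every tracking is a fractional packing, so the claim follows. For (b), use Proposition 1(b) and $\varepsilon=1/2$.

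To derandomize, let $X_P$ indicate that $P$ is sampled. Let $W_{P,i}$ count the sampled obstructions in the union bounds above: other tracks through $u$ or $v$, and the $\sigma$-tuples or $h$-sets from Lemma 1. For every outcome, the gain is at least
$$\sum_PX_P\Big(\sum_i|\mathrm{cost}(i)|\,(1-W_{P,i})-\operatorname{pen}(P)\Big),$$
where $i$ ranges over the items of negative cost activated by $P$. This is a multilinear polynomial of degree at most $\sigma+1$ in the $X_P$, and its expectation is at least (2). For fixed $\sigma$, the method of conditional expectations applies in time polynomial in $n$ and the size of the packing. ∎

**Proof of Corollary 1.** Apply Theorem 1(a) with $\sigma=2\Delta$, so that $\rho=1$. Delete the shortcuts that span more than $\Delta$ frames. This deactivates no lifted edge. Replace the other shortcuts by base edges, whose costs are nonpositive. ∎

### A.3. Proofs for Section 6: Fixed Range

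**Variable gadget.** A *terminal* is a pair $(q,a)\in[D]\times[R]$, with *port* $q$ and *label* $a$. Each terminal has an input node and an output node. Between inputs and outputs lie $d$ stages, each with $D$ *blocks*. A block is a directed path on $\sigma$ nodes.

Choose a permutation $\pi_{j,a}$ of $[D]$ for every stage $j$ and label $a$. The *canonical path* of $(q,a)$ starts at its input, traverses block $\pi_{j,a}(q)$ of stage $j$ for $j=1,\dots,d$, and ends at its output. The gadget is the union of the canonical paths, and it occupies $\sigma d+2$ frames. Canonical paths with the same label are disjoint.

A port $q$ is *safe* if every path from an input with port $q$ to an output with port $q$ is canonical. A set of terminals *overloads* a block if more than $\sigma$ of their canonical paths traverse it.

**Lemma 2.** *Let $0<\delta\le1/2$ and*
$$d=\big\lceil 2(\sigma+1)!\,(2/\delta)^\sigma\ln(e^2R/\delta)\big\rceil .$$
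*Suppose that $\delta D$ is an integer and $\delta D\ge2R^{d+2}$. The permutations can be chosen so that:*

(i) *At most $\delta D$ terminals have an unsafe port.*

(ii) *For every set $S$ of terminals that overloads no block, there is a list $L$ of at most $2\sigma^2/\delta$ labels such that fewer than $\delta D$ members of $S$ have their label outside $L$.*

**Proof.** Choose the permutations independently and uniformly.

*Property (i).* Consider a path from the input of $(q_0,a_0)$ to an output. Its edge leaving stage $j$ belongs to the canonical path of some terminal $(q_j,a_j)$, and
$$q_j=\pi_{j,a_j}^{-1}\big(\pi_{j,a_{j-1}}(q_{j-1})\big). \tag{3}$$
The path ends at the output of $(q_d,a_d)$. It is canonical if $a_0=\dots=a_d$.

Now fix $q_0$ and a nonconstant sequence $a_0,\dots,a_d$, and define the $q_j$ by (3). Let $j$ be the last index with $a_j\ne a_{j-1}$. The argument of $\pi_{j,a_j}^{-1}$ in (3) is independent of that permutation. Hence $q_d=q_j$ is uniform, and it equals $q_0$ with probability $1/D$.

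The expected number of unsafe ports is thus at most $R^{d+1}$. By Markov's inequality, with probability at least $1/2$ there are at most $2R^{d+1}$ of them. Each port has $R$ terminals, which gives (i).

*Property (ii).* Call a set *spread* if it has exactly $\delta D$ terminals, of which at most $\delta D/(2\sigma)$ have any one label. Fix a spread set, and let it have $\theta_aD$ terminals of label $a$.

The number of its canonical paths through a given block is a sum of independent Bernoulli variables with means $\theta_a$. We have $\sum_a\theta_a=\delta$, so $\prod_a(1-\theta_a)\ge1/2$. Removing up to $\sigma$ labels leaves total mass at least $\delta/2$. The block is therefore overloaded with probability at least
$$\frac12\sum_{|A|=\sigma+1}\ \prod_{a\in A}\theta_a\ \ge\ \frac{\delta(\delta/2)^\sigma}{2(\sigma+1)!}=:\beta .$$

We use the following facts on negative association (Joag-Dev & Proschan, 1983):

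- The indicators of a uniform subset of given size are negatively associated.
- The property is preserved by independent unions, and by taking nondecreasing functions of disjoint sets of variables.
- Negatively associated variables $Z_b$ satisfy $\Pr[\forall b: Z_b\le\sigma]\le\prod_b\Pr[Z_b\le\sigma]$.

By the first two facts, the loads of the $dD$ blocks are negatively associated. By the third, the set overloads no block with probability at most
$$e^{-\beta dD}\le(e^2R/\delta)^{-\delta D}.$$
There are at most $\binom{RD}{\delta D}\le(eR/\delta)^{\delta D}$ spread sets. So every spread set overloads a block, except with probability $e^{-\delta D}<1/2$. Fix permutations for which this and (i) both hold.

Let $S$ overload no block. Counting in the first stage gives $|S|\le\sigma D$. Let $L$ consist of the labels that occur more than $\delta D/(2\sigma)$ times in $S$. Then $|L|\le2\sigma^2/\delta$. Any $\delta D$ members of $S$ with labels outside $L$ would form a spread set that overloads no block, so there are fewer. ∎

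**Label cover.** We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Feige, 1998; Raz, 1998). For every fixed $0<\eta\le1/2$, a 3-CNF formula $\Phi$ can be transformed in polynomial time into a system of binary constraints over an alphabet $[R]$, with $R\le\eta^{-O(1)}$. The constraint graph is simple and bipartite, with constant left degree $D_1$ and constant right degree $D_2$. If $\Phi$ is satisfiable, some labelling satisfies all constraints. Otherwise no labelling satisfies more than an $\eta$ fraction.

Replace each left variable by $BD_1$ copies and each right variable by $BD_2$ copies, and repeat every constraint between all pairs of copies. The graph becomes $D$-regular with $D=BD_1D_2$. The best satisfiable fraction is unchanged, as one sees by selecting a random copy of each variable.

Set
$$\delta=\frac1{5\gamma},\qquad \eta=\frac{\delta^3}{4\sigma^4},$$
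and choose the constant $B$ so that Lemma 2 applies. The gadget has constant size and can be found by exhaustive search. Let $M$ be the number of constraints, so that there are $2M/D$ variables.

**Graph construction.**

- Give every variable a copy of the gadget, and identify its ports with its constraints. Place the left gadgets before the right gadgets, with one frame in between.
- For each constraint $e=uv$, put a node $m_e$ in that frame. Join all outputs of $u$ with port $e$ to $m_e$. Join $m_e$ to all inputs of $v$ with port $e$.
- For each pair $(a,b)$ that satisfies $e$, add a lifted edge of cost $-1$ from the input $(e,a)$ of $u$ to the output $(e,b)$ of $v$.

We have $\ln(e^2R/\delta)=O(\sigma\ln\gamma)$ and $(\sigma+1)!\le2\sigma^\sigma$. So, for an absolute constant $C$, the range is
$$2\sigma d+4=O\big(\sigma^2(10\sigma\gamma)^\sigma\ln\gamma\big)\le(C\sigma\gamma)^\sigma\ln\gamma . \tag{4}$$
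A *route* is a path of the base graph between the two ends of a lifted edge.

**Lemma 3.** *If $\Phi$ is satisfiable, there are $M$ disjoint routes. Otherwise, every family of routes with distinct first nodes, distinct last nodes, and at most $\sigma$ routes through each block has at most $M/\gamma$ members.*

**Proof.** Given a satisfying labelling, route each constraint $e=uv$ through $m_e$ along the canonical paths for the labels of $u$ and $v$. Each gadget uses a single label, so these routes are disjoint.

Now let $\Phi$ be unsatisfiable and take a family as stated. A route from input $(e,a)$ of $u$ to output $(e,b)$ of $v$ *claims* these two terminals. No terminal is claimed twice. The constraint graph is simple, so the route passes through $m_e$. In both gadgets it therefore enters and leaves at port $e$. Where this port is safe, the route follows the canonical path of the terminal it claims.

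For each variable $u$, the claimed terminals with safe ports thus overload no block. Lemma 2(ii) gives a list $L_u$. Discard every route that claims a terminal with an unsafe port or with a label outside the list of its variable. This removes at most $2\delta D$ routes per variable, and at most $4\delta M$ in total.

Suppose that $N$ routes remain. Label each variable independently and uniformly from its list, or arbitrarily if the list is empty. For each remaining route, both of its labels are chosen with probability at least $(\delta/(2\sigma^2))^2$. Distinct routes have distinct triples $(e,a,b)$, so the routes whose labels are chosen belong to distinct satisfied constraints. Hence
$$N\,\frac{\delta^2}{4\sigma^4}\le\eta M,$$
that is, $N\le\delta M$. The family has at most $5\delta M=M/\gamma$ members. ∎

**Proof of Theorem 2.** The range is bounded by (4). If $\Phi$ is satisfiable, Lemma 3 gives $\mathrm{OPT}\ge M$.

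Otherwise take any $\sigma$-tracking. Each of its members activates at most one lifted edge, and those that do expand to routes with distinct ends. Every block on such a route contains a node of the corresponding $\sigma$-track. A block has $\sigma$ nodes, so at most $\sigma$ of the routes traverse it. Lemma 3 gives $\mathrm{OPT}_\sigma\le M/\gamma$. ∎

**Proof of Corollary 2.** By Stirling's formula, the first condition on $\sigma$ implies $\lceil\sigma/2\rceil!\ge\Delta$ for large $\Delta$. The second implies $(C\sigma\gamma)^\sigma\ln\gamma\le\Delta^{1-\varepsilon+o(1)}$. Apply Theorems 1 and 2. ∎

### A.4. Proofs for Section 6: Unbounded Range

The next lemma is a form of the reduction of Dinur & Manurangsi (2018). We need it explicitly for fixed $k$, so we include a short proof.

The proof uses a theorem of Jiang (2011). For every $r$ and every $0<\xi<1/2$, a graph on $N$ vertices has $O_{r,\xi}(N^{1+\xi})$ edges unless it contains a subdivision of $K_r$ in which every edge is replaced by a path of length at most $\lceil10/\xi\rceil$.

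A *local solution* of a set of clauses is an assignment to their variables that satisfies them. Two local solutions *agree* if they coincide on their common variables.

**Lemma 4.** *Fix $\varepsilon_0>0$, $0<\xi<1/2$ and an integer $\ell\ge2$. There is a constant $K$ such that the following holds for every $k$. Given a 3-CNF formula with $m\ge\ell^{2k}$ clauses, one can compute in polynomial time sets $T_1,\dots,T_{2k}$ of at most $2m/\ell$ clauses each, with this property. If every assignment violates more than $\varepsilon_0m$ clauses, then any choice of at most one local solution for each $T_i$ contains at most $Kk^{1+\xi}$ agreeing pairs.*

**Proof.** Distribute the clauses as evenly as possible over the *types* $z\in[\ell]^{2k}$. Each type receives at most $2m/\ell^{2k}$ clauses. Let $T_i$ consist of the clauses whose type has $z_i=1$. Then $|T_i|\le2m/\ell$.

Put $H=\lceil10/\xi\rceil$, and choose $r\ge3$ with
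$$r^2(1-\ell^{-2H})^{r-2}<\varepsilon_0 .$$
Form a graph on the indices of the chosen local solutions by joining the pairs that agree. By Jiang's theorem, it suffices to show that this graph contains no subdivision of $K_r$ with paths of length at most $H$.

Suppose that it contains one. Any two branch vertices are joined by $r-2$ internally disjoint paths, one through each other branch vertex. Each of these paths has fewer than $2H$ inner vertices. Call a clause *good* if, for every two branch vertices, one of these paths has the clause in $T_i$ for all of its inner vertices $i$.

Goodness depends only on the type. The coordinates of a uniform type are independent, so it fails with probability at most $\binom r2(1-\ell^{-2H})^{r-2}$. Hence fewer than $\varepsilon_0m$ clauses are not good.

Let $x$ be a variable of a good clause, and take two branch vertices whose local solutions define $x$. They are joined by a path along which every local solution defines $x$, so they give $x$ the same value. Moreover, each good clause lies in $T_i$ for some branch vertex $i$, because each of the paths above has a branch vertex in its interior. These common values therefore satisfy all good clauses, which contradicts the assumption on the formula. ∎

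**Proof of Theorem 3.** We may assume $\varepsilon<1$. Suppose that an algorithm with the stated ratio runs in time $g(\Delta)n^\kappa$, where $\kappa\ge1$. Let $\delta_0,\varepsilon_0$ be the constants of Gap-ETH. Fix $\xi=\varepsilon/2$ and an integer $\ell\ge\max\{2,13\kappa/\delta_0\}$, and take $K$ from Lemma 4. Let $\gamma$ be a large integer, to be fixed below, and put $k=\gamma^\sigma$.

Given a formula $\Phi$ with $m\ge\ell^{2k}$ clauses, compute the sets $T_i$ and list their local solutions. If some $T_i$ has none, reject $\Phi$. Otherwise build the instance of Section A.3 for $\Phi,\sigma,\gamma$ and change it as follows.

- Before each input $x$ of a left gadget, attach a private *head* of $k$ frames. Its $i$-th frame has one node for each local solution of $T_i$. Consecutive frames are completely joined, and the last frame is joined to $x$.
- After each output $y$ of a right gadget, attach a private *tail* in the same way, using $T_{k+1},\dots,T_{2k}$.
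- Replace each lifted edge $xy$ by lifted edges of cost $-1$ between all agreeing pairs of nodes in the head of $x$ and the tail of $y$.

Routes keep their meaning from Section A.3. The new range is $\Delta=2\sigma d+4+2k=O(\gamma^\sigma\ln\gamma)$.

*Satisfiable case.* Extend the $M$ disjoint routes of Lemma 3 through their heads and tails, using the restrictions of one satisfying assignment. This gives $\mathrm{OPT}\ge Mk^2$.

*Far from satisfiable case.* Suppose that every assignment violates more than $\varepsilon_0m$ clauses, and take any $\sigma$-tracking. A member of positive gain meets exactly one head and one tail, with at most one node in each frame. By Lemma 4, its gain is at most $Kk^{1+\xi}$.

The expansion of such a member contains a route. As before, at most $\sigma$ of these routes, counted with multiplicity, traverse any block. Routes with the same first node share their first block, and routes with the same last node share their last block. So each route shares an end with at most $2\sigma-2$ others. Greedy selection keeps at least a $1/(2\sigma)$ fraction of the routes with all ends distinct. By Lemma 3, at most $2\sigma M/\gamma$ members have positive gain, and therefore
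$$\mathrm{OPT}_\sigma\le2\sigma K\,k^{1+\xi}M/\gamma .$$

*Comparison.* The bounds in the two cases differ by the factor
$$\frac{\gamma\,k^{1-\xi}}{2\sigma K}=\Omega\big(\gamma^{1+\sigma-\sigma\varepsilon/2}\big).$$
The ratio of the algorithm is
$$O\big(\Delta^{1+1/\sigma-\varepsilon}\big)=O\big(\gamma^{1+\sigma-\sigma\varepsilon}\ln^2\gamma\big).$$
The hidden constants do not depend on $\gamma$. For a sufficiently large fixed $\gamma$, the gain of the algorithm's output thus distinguishes the two cases.

Each $T_i$ has at most $2^{6m/\ell}$ local solutions. The instance therefore has size $m^{O(1)}2^{12m/\ell}=O(2^{13m/\ell})$ and can be built within this time bound. Since $\Delta$ is now constant, the total running time is $O(2^{13\kappa m/\ell})=O(2^{\delta_0m})$. This contradicts Gap-ETH. ∎
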